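# Minimax Rates for Sparse PCA under Coordinatewise Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating a leading eigenvector in an $\ell_q$ ball, $q\in[0,1]$, when tail conditions are imposed only on the individual variables. Bounded variables turn out to be harder than Gaussian ones. With $p$ variables and effective sparsity $s$, no estimator is consistent until the sample size reaches order $s\log s\log p$, and at that order the risk drops to the Gaussian rate. For variables that are separately sub-Gaussian, the threshold is $s\log^2 s\log p$. Both results follow from matching bounds under $m$ coordinatewise moments that are uniform in $m\in[4,\infty]$. Beyond the threshold, the risk depends on the radius $R_q$ of the ball through $R_q^{m/(m-2)}$.

## 1 Introduction

Sparse principal components analysis (PCA) is often applied to genotypes, votes, survey responses and other measurements with a known range. For such data the tails of each variable are easy to check, while little is known about how the variables depend on one another. The standard minimax theory assumes that every linear combination of the variables is sub-Gaussian. In this paper we find the minimax rate when only the separate variables are controlled.

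### 1.1 Joint and Coordinatewise Tails

Our question comes from Vu and Lei [1]. For a fixed relative eigengap and $q\in(0,1)$, their lower and upper bounds on the squared error have the orders
$$
R_q\Big(\frac{\log p}{n}\Big)^{1-q/2}
\qquad\text{and}\qquad
R_q^2\Big(\frac{\log p}{n}\Big)^{1-q/2}. \tag{1}
$$
Under their joint sub-Gaussian assumption, the first was later shown to be correct [2]. Their proof of the second, however, uses only the largest entrywise error of the sample covariance matrix, and coordinatewise conditions suffice to control that error. Is the extra factor $R_q$ the true cost of such conditions?

Bounded data raise a related issue. They satisfy the joint assumption, as noted in [1], but with a constant that can grow polynomially in $p$. Are they as easy as Gaussian data?

We show that the two expressions in (1) are the endpoints of a family of minimax rates. The second is exact under four coordinatewise moments. The first is exact for bounded variables, but only beyond a sample size that exceeds the Gaussian one by an unbounded factor.

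### 1.2 Minimax Framework

**Parameter space.** We observe independent copies $X_1,\dots,X_n$ of a vector $X=(X(1),\dots,X(p))$ with mean $\mu$ and covariance matrix $\Sigma$. Let $\lambda_1>\lambda_2$ be the two largest eigenvalues of $\Sigma$, and let $\theta$ be a unit leading eigenvector. Write
$$
\mathbb B_q(R_q)=\Big\{u\in\mathbb R^p:\sum_j|u_j|^q\le R_q\Big\},
$$
with the convention $0^0=0$.

Fix $\lambda_1>0$, $\rho\in(0,1)$, $q\in[0,1]$, $m\in[4,\infty]$ and $K\ge1$. The class $\mathcal M$ consists of all distributions with top eigenvalue $\lambda_1$ such that $\lambda_2\le\rho\lambda_1$, $\theta\in\mathbb B_q(R_q)$, and
$$
\max_j\|X(j)-\mu_j\|_{L_m}\le K\sqrt{\lambda_1}. \tag{2}
$$
The case $m=\infty$ is that of bounded variables.

**Loss function.** For unit vectors at angle $\phi$, put $\epsilon^2(u,v)=\|uu^T-vv^T\|_F^2=2\sin^2\phi$. The minimax risk is
$$
\mathfrak R=\inf_{\hat\theta}\sup_{P\in\mathcal M}\mathbb E_P\,\epsilon^2(\hat\theta,\theta).
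$$
It does not depend on the scale $\lambda_1$.

**Scaling.** We hold $\rho$ fixed and track the dependence on $(n,p,R_q,m,K)$ non-asymptotically.

### 1.3 A Two-Stage Estimator

The first stage clips each variable and applies the $\ell_q$-constrained PCA of [1]. Its purpose is to come within a small constant angle of $\theta$. The second stage takes thresholded power steps, each computed by a median of means on a fresh batch of data. The first stage determines the critical sample size, and the second determines the rate. The precise definition, which uses the parameters of $\mathcal M$, is in Section 3.2.

### 1.4 Related Work

For Gaussian and jointly sub-Gaussian data, the minimax rates were obtained in [1–4]. Kuchibhotla and Chakrabortty [5] stress the difference between joint and marginal tail conditions, and prove upper bounds for covariance estimation under both.

Yang, Balasubramanian and Liu [6, Section 4.3.1] obtain squared error $s^2\log p/n$ for an $s$-sparse eigenvector under a fourth moment condition on the marginals. They ask whether $s\log p/n$ is attainable once $n\gtrsim s^2\log p$. For coordinatewise moments, Theorem 1 shows that it is not. The factor $s^2$ is familiar as a conditional barrier for efficient algorithms [7]. Here it applies to all estimators.

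For bounded variables, the closest work concerns restricted isometries. Following Rudelson and Vershynin [8] and Bourgain [9], Haviv and Regev [10] showed that order $s\log^2s\log p$ random Fourier rows suffice. Brugiapaglia et al. [11] extended this to arbitrary vectors with bounded coordinates. Burstein, Iosevich and Krause [12] recently removed a factor $\log s$ from the row count by an entropy argument. Our Lemma 3 contains a bound of this type as a special case, which we do not claim as new. Its new feature is that $\log s$ improves to $\min\{m,\log s\}$ for clipped variables with $m$ moments.

In the other direction, Błasiok et al. [13] used subspaces of $\mathbb F_2^M$ to show that subsampled Walsh matrices need order $s\log s\log(p/s)$ rows. We borrow the use of subspaces. Their theorem concerns the failure of one matrix and does not constrain other estimators. Moreover, its direct statistical analogue has a top eigenvalue of multiplicity $p/s$, and so lies outside $\mathcal M$. We create an eigengap by indexing the variables by an intersection of random quadrics.

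Thresholded power iterations were studied by Ma [14] and by Yuan and Zhang [15]. The proof of Lemma 3 uses the level decomposition of [9, 10], an entropy budget like that of multiplicative weights [16], and an inequality of Kearns–Saul type [17].

Section 2 states the results and Section 3 proves them, using lemmas established in the Appendix. Section 4 describes what remains open.

## 2 Main Results

Define
$$
s=R_q^{2/(2-q)},\qquad w=(K^2s)^{m/(m-2)},\qquad \ell=\min\{m,\log s\},
$$
where $m/(m-2)=1$ if $m=\infty$. By Hölder's inequality, every unit vector in $\mathbb B_q(R_q)$ has $\ell_1$ norm at most $\sqrt s$. Thus $s$ is an effective sparsity, equal to $R_0$ when $q=0$.

**Assumption 1.** For some $\alpha\in(0,1)$ and a sufficiently large constant $s_0=s_0(\alpha,\rho)\ge e^4$,
$$
n\le p\qquad\text{and}\qquad s_0\le s\le p^{1-\alpha}.
$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\alpha,\rho)$ and may change between occurrences. In particular, they do not depend on $m$, $K$ or $q$.

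**Theorem 1 (Lower Bound).** *Under Assumption 1 the following hold.*

1. *$\mathfrak R\ge c\,\min\{1,\ w\log p/n\}^{1-q/2}$.*
2. *If $n\le c\,w\ell\log p$, then $\mathfrak R\ge c$.*

Both parts are proved with variables that take at most three values. The second part is the main difficulty. It shows that estimation can be impossible even when the rate in the first part tends to zero.

**Theorem 2 (Upper Bound).** *Suppose that Assumption 1 holds and $n\ge C\,w\ell\log p$. Then the two-stage estimator satisfies*
$$
\sup_{P\in\mathcal M}\mathbb E_P\,\epsilon^2(\hat\theta,\theta)\le C\Big(\frac{w\log p}{n}\Big)^{1-q/2}.
$$
*If $q=0$ and $m=\infty$, the same bound holds for $\ell_0$-constrained PCA applied to the ordinary sample covariance matrix.*

These theorems give the order of $\mathfrak R$ at every sample size outside a constant-factor window around $w\ell\log p$. Since the constants are uniform in $m$ and $K$, they also cover separately sub-Gaussian variables. Recall that $\|W\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{W^2/t^2}\le2\}$.

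**Corollary 3.** *If the $L_m$ norm in (2) is replaced by the $\psi_2$ norm, then Theorem 1 and the first assertion of Theorem 2 hold with $w=s\log s$ and $\ell=\log s$. The constants may now also depend on $K$.*

For fixed $K$, the orders are as follows.

| Tail condition | Critical sample size | Risk beyond it |
|---|---|---|
| Each variable has $4$ moments | $s^2\log p$ | $R_q^2(\log p/n)^{1-q/2}$ |
| Each has $m$ moments, $4\le m\le\log s$ | $m\,s^{m/(m-2)}\log p$ | $R_q^{m/(m-2)}(\log p/n)^{1-q/2}$ |
| Each is sub-Gaussian | $s\log^2s\log p$ | $R_q(\log s\log p/n)^{1-q/2}$ |
| Each is bounded | $s\log s\log p$ | $R_q(\log p/n)^{1-q/2}$ |
| Jointly Gaussian [1–4] | $s\log p$ | $R_q(\log p/n)^{1-q/2}$ |

In the Gaussian case, multiplying $n$ by a constant changes the risk by at most a constant factor. Here, at the critical sample size, it takes the risk from order $1$ to order $\ell^{-(1-q/2)}$. For bounded variables the latter tends to zero as $s\to\infty$.

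The lower bounds do not require variables with large marginal kurtosis. Apply our constructions with parameters $\rho/2$ and $K=1$, and add an independent random sign times $\sqrt{\rho\lambda_1/2}$ to each variable. The eigenvectors are unchanged and the divergences cannot increase. The new distributions have eigenvalue ratio at most $\rho$ and satisfy (2) with $K=2$, and each variable has variance of order $\lambda_1$.

## 3 Proofs of Main Results

We write $D(P\|Q)$ for the Kullback–Leibler divergence and use the bound $D\le\chi^2$. The standard facts (T1)–(T4) are stated in Appendix A.1.

### 3.1 Proof of the Lower Bound (Theorem 1)

We use the following consequence of [18, Lemma 3] and Jensen's inequality.

**Lemma 1 (Fano).** *Suppose that $P_1,\dots,P_N\in\mathcal M$, with $N\ge16$, have leading eigenvectors $\theta^{(1)},\dots,\theta^{(N)}$. If $\epsilon(\theta^{(i)},\theta^{(j)})\ge\delta$ and $nD(P_i\|P_j)\le\frac14\log N$ for all $i\ne j$, then $\mathfrak R\ge\delta^2/16$.*

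Both parts of the theorem use the same device. Given an integer $h\ge1$, set
$$
\pi=(K^2h)^{-m/(m-2)}\le 1/h .
$$
Let $\xi$ equal $\pm1$ with probability $\pi/2$ each, and $0$ otherwise. Put $X=\xi U$, where $U\in\{-1,0,1\}^p$ is independent of $\xi$. Then
$$
\mathbb EX=0,\qquad \Sigma=\pi\,\mathbb EUU^T,\qquad \|X(j)\|_{L_m}\le\pi^{1/m}=K\sqrt{\pi h}.
$$
Hence (2) holds whenever the top eigenvalue of $\mathbb EUU^T$ is at least $h$. In each family below, that eigenvalue is the same for all members, so a common rescaling gives the prescribed $\lambda_1$. Conditioning on $\xi$ shows that
$$
D(P_X\|P_{X'})\le\pi\,D(P_U\|P_{U'}). \tag{3}
$$

**Part 1: the rate.** Take $h=\lfloor s/4\rfloor\ge s/5$, so that $\pi\le25/w$. Let $b>0$ and $d$ be given by
$$
b^2=\min\Big\{\frac14,\ \frac{\alpha\log p}{300\,n\pi}\Big\},\qquad d=\lfloor h(2b)^{-q}\rfloor .
$$
Since $\pi\le1/h$, Assumption 1 gives
$$
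d\le \frac h{2b}\le\max\{h,\,9\sqrt{hn/\alpha}\}\le9\alpha^{-1/2}p^{1-\alpha/2}.
$$
For large $s_0$ it follows that $(p-h)/d\ge p^{\alpha/4}\ge4$. By (T1), there is a set $\Omega\subset\{0,1\}^{p-h}$ of vectors of weight $d$, at pairwise Hamming distance greater than $d/2$, with
$$
\log|\Omega|\ge\alpha d\log p/20 .
$$

For $\omega\in\Omega$, let $U$ have independent $\pm1$ coordinates with mean vector $\nu=(\mathbf 1_h,b\omega)$. Then
$$
\mathbb EUU^T=\nu\nu^T+\Gamma,\qquad \Gamma=\operatorname{diag}(1-\nu_j^2).
$$
The top eigenvalue $\Lambda$ is at least $h$ and does not depend on $\omega$. By Weyl's inequality, the second eigenvalue is at most $1\le\rho\Lambda$. The leading eigenvector is proportional to $(\Lambda I-\Gamma)^{-1}\nu$, so
$$
\theta_\omega=\frac{(\mathbf 1_h,\,b'\omega)}{\sqrt{h+db'^2}},\qquad b'=\frac{b\Lambda}{\Lambda-1+b^2}\in[b,2b].
$$
It belongs to $\mathbb B_q(R_q)$, because
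$$
\sum_j|\theta_{\omega,j}|^q\le h^{-q/2}\big(h+d(2b)^q\big)\le2h^{1-q/2}\le s^{1-q/2}=R_q .
$$

We have $db'^2\le h$ and $d\ge hb^{-q}/4$. The eigenvectors have nonnegative inner products, so for $\omega\ne\omega'$,
$$
\epsilon^2(\theta_\omega,\theta_{\omega'})\ge2\big(1-\langle\theta_\omega,\theta_{\omega'}\rangle\big)\ge\frac{b^2d}{4h}\ge\frac{b^{2-q}}{16}.
$$
The two laws of $U$ differ in at most $2d$ coordinates. Each of these contributes at most $b^2/(1-b^2)\le4b^2/3$ to the divergence. By (3),
$$
nD(P_\omega\|P_{\omega'})\le3n\pi db^2\le\alpha d\log p/100\le\tfrac14\log|\Omega| .
$$
Lemma 1 gives $\mathfrak R\ge b^{2-q}/256$, which proves Part 1.

**Part 2: the critical sample size.** We need a set that contains many subspaces but only a small fraction of each of their other cosets.

**Lemma 2 (Isolated subspaces).** *Let $a\ge1$, $k\ge10a$ and $M\ge40ak$ be integers. There are a set $A\subset\mathbb F_2^M$ and a family $\mathcal V$ of at least $2^{kM/4}$ linear subspaces of dimension $k$ such that every $V\in\mathcal V$ satisfies*
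$$
V\subset A\qquad\text{and}\qquad|A\cap(x+V)|\le2^{k-a}\quad\text{for all }x\notin V .
$$

Let $a$ be the smallest integer with $2^{1-a}\le\rho$, and set
$$
M=\lfloor\log_2(p/s)\rfloor,\qquad k=\big\lfloor\min\{\ell,\ M/(40a)\}\big\rfloor,\qquad h=\lfloor s2^{-k}\rfloor\ge s2^{-k-1}.
$$
For large $s_0$ we have $M\ge\alpha\log p\ge\alpha\ell$, so $k+1>\alpha\ell/(40a)$. If $k<10a$, then $\ell\le C$ and Part 2 follows from Part 1. We may therefore assume $k\ge10a$. Then $k\ge c\ell$, and Lemma 2 supplies $A$ and $\mathcal V$ with
$$
\log|\mathcal V|\ge c\,\ell\log p. \tag{4}
$$

Since $|A|h\le p$, we can index some of the variables by $A\times\{1,\dots,h\}$. Set the remaining ones to zero. Put $\gamma=2^{a-k}\le1/2$. For $V\in\mathcal V$, draw
$$
z\sim(1-\gamma)\operatorname{Unif}(\mathbb F_2^M)+\gamma\operatorname{Unif}(V^\perp),
$$
and let $U(x,i)=(-1)^{x\cdot z}$. Orthogonality of characters gives
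$$
\mathbb E\,U(x,i)U(x',i')=(1-\gamma)\mathbf 1\{x=x'\}+\gamma\mathbf 1\{x+x'\in V\}.
$$

This matrix is block diagonal, with one block for each coset $F$ of $V$ that meets $A$. That block has the simple eigenvalue $h(1-\gamma+\gamma|A\cap F|)$, and its other eigenvalues are $h(1-\gamma)$ or $0$. For $F=V$ the simple eigenvalue is at least $2^ah$. By Lemma 2, every other eigenvalue of the matrix is at most $2h$. Thus $\lambda_2\le\rho\lambda_1$.

The leading eigenvector $\theta_V$ is the normalized indicator of $V\times\{1,\dots,h\}$. It has at most $s$ nonzero entries, so it lies in $\mathbb B_q(R_q)$. For $V\ne V'$,
$$
\langle\theta_V,\theta_{V'}\rangle=2^{-k}|V\cap V'|\le\tfrac12,
\qquad\text{and so}\qquad \epsilon^2(\theta_V,\theta_{V'})\ge\tfrac32 .
$$

The density of $z$ with respect to the uniform law is $1-\gamma+2^a\mathbf 1_{V^\perp}\ge1/2$, and $V^\perp$ has uniform measure $2^{-k}$. The $\chi^2$ divergence between two such laws is therefore at most $4^{a+1}2^{-k}$. Since $k\le m$,
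$$
\pi2^{-k}\le w^{-1}\,2^{(k+1)m/(m-2)-k}\le64/w .
$$
By (3) and data processing, $nD(P_V\|P_{V'})\le4^{a+4}n/w$. In view of (4), Lemma 1 applies whenever $n\le c\,w\ell\log p$. ∎

### 3.2 Proof of the Upper Bound (Theorem 2)

Rescale so that $\lambda_1=1$. The differences $(X_{2i}-X_{2i-1})/\sqrt2$ have mean zero and covariance $\Sigma$, and they satisfy (2) with $\sqrt2K$. Passing to them changes $n$ and $w$ by bounded factors, so we assume $\mu=0$. Put
$$
B=\sqrt{w/s},\qquad\kappa=\frac{1-\rho}8,\qquad\beta=1-4\kappa,\qquad
\mathcal C=\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt s\}.
$$
Then $B=K$ if $m=\infty$, and otherwise
$$
B^{m-2}=K^ms. \tag{5}
$$

#### 3.2.1 Stage 1: constant accuracy

The factor $\ell$ comes from the following inequality, in which $\varepsilon_1,\dots,\varepsilon_N$ are independent uniform signs.

**Lemma 3.** *Let $y_1,\dots,y_N\in[-1,1]^p$, $\eta\in(0,1]$ and $\ell\ge2$. There is an absolute constant $C$ such that*
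$$
\mathbb E\sup_{\|u\|_1\le1}\sum_{i=1}^N(\varepsilon_i-\eta)\langle y_i,u\rangle^2
\le\frac C{\eta^3}\Big\{\ell\log\frac e\eta\,\log(2p)+\Big(\frac\eta e\Big)^{\ell}\max_j\sum_{i=1}^N|y_i(j)|^\ell\Big\}.
$$

Let $Y_i$ be obtained from $X_i$ by clipping every coordinate to $[-B/\eta,B/\eta]$, and let $\tilde S=N^{-1}\sum_{i\le N}Y_iY_i^T$. Lemma 3 yields a uniform bound for this matrix.

**Lemma 4.** *There is an absolute constant $C_0$, and for each $\eta\in(0,1/4]$ a constant $C_\eta$, such that if $N\ge C_\eta w\ell\log p$, then with probability at least $1-1/p$,*
$$
\sup_{u\in\mathcal C}|u^T(\tilde S-\Sigma)u|\le C_0\eta .
$$

Take $N=\lfloor n/2\rfloor$, and let $v_0$ maximize $u^T\tilde Su$ over the unit vectors in $\mathbb B_q(R_q)$. These vectors lie in $\mathcal C$. On the event of Lemma 4, the angle $\phi_0$ between $v_0$ and $\theta$ satisfies
$$
(1-\rho)\sin^2\phi_0\le\theta^T\Sigma\theta-v_0^T\Sigma v_0\le2C_0\eta .
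$$
Fix $\eta$, depending only on $\rho$, so that this implies $\sin\phi_0\le\kappa$.

#### 3.2.2 Stage 2: refinement

Let $v$ be a unit vector with $\|v\|_1\le2\sqrt s$, so that $\|\langle X,v\rangle\|_{L_m}\le2K\sqrt s$. For finite $m$, split according to whether $|X(j)|\le B$, and then use Hölder's inequality and (5):
$$
\begin{aligned}
\mathbb E\,X(j)^2\langle X,v\rangle^2
&\le B^2+B^{4-m}\,\mathbb E\,|X(j)|^{m-2}\langle X,v\rangle^2\\
&\le B^2+4B^{4-m}K^ms=5B^2 .
\end{aligned}\tag{6}
$$
For $m=\infty$ the final bound is immediate.

Define batch sizes and thresholds by
$$
N_t=\big\lceil4096\,\kappa^{-8}\beta^{-4t/(2-q)}\,w\log p\big\rceil,\qquad\tau_t=32B\sqrt{\frac{\log p}{N_t}} .
$$
Let $T\ge0$ be the largest integer with $\sum_{t=1}^TN_t\le n/2$. For $t=1,\dots,T$, proceed as follows.

1. From $N_t$ unused observations, compute the coordinatewise median of means $y_t$ of the vectors $X_i\langle X_i,v_{t-1}\rangle$, as in (T4).
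2. Soft-threshold each coordinate of $y_t$ at $\tau_t$, and let $z_t$ be the Euclidean projection of the result onto $\mathcal C$.
3. Set $v_t=z_t/\|z_t\|_2$, or $v_t=v_{t-1}$ if $z_t=0$.

The estimator is $\hat\theta=v_T$.

Let $\phi_t$ be the angle between $v_t$ and $\theta$. We claim that, except with probability $1/p+t/p^2$,
$$
\sin\phi_t\le\kappa\beta^t\qquad\text{and}\qquad\|v_t\|_1\le2\sqrt s. \tag{7}
$$
Stage 1 gives this for $t=0$. Suppose it holds for $t-1$, and write $v_{t-1}=x\theta+v_\perp$ with $v_\perp\perp\theta$. By (6), (T4) and a union bound, with conditional probability at least $1-p^{-2}$,
$$
y_t=x\theta+\zeta+\Sigma v_\perp,\qquad\|\zeta\|_\infty\le\tau_t .
$$

Soft-thresholding $x\theta+\zeta$ recovers $x\theta_j$ with error at most $\min\{|\theta_j|,2\tau_t\}$ in coordinate $j$. The squared Euclidean error is thus at most
$$
R_q(2\tau_t)^{2-q}=(4s\tau_t^2)^{1-q/2}\le\kappa^4\beta^{2t}.
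$$
Soft-thresholding and projection onto $\mathcal C$ are both 1-Lipschitz, and $x\theta\in\mathcal C$. Since $\|\Sigma v_\perp\|_2\le\rho\sin\phi_{t-1}$, we obtain
$$
\|z_t-x\theta\|_2\le\rho\sin\phi_{t-1}+\kappa^2\beta^t\le(1-7\kappa)\,\kappa\beta^{t-1}.
$$
Now $|x|\ge1-\kappa$, so $\|z_t\|_2\ge1/2$ and $\|v_t\|_1\le2\sqrt s$. Furthermore,
$$
\sin\phi_t\le\frac{\|z_t-x\theta\|_2}{|x|}\le\frac{1-7\kappa}{1-\kappa}\,\kappa\beta^{t-1}\le\kappa\beta^t .
$$
This proves (7).

By the maximality of $T$,
$$
n/2<\sum_{t=1}^{T+1}N_t\le C\beta^{-4T/(2-q)}w\log p,
$$
and so $\beta^{2T}\le C(w\log p/n)^{1-q/2}$. Since $T\le n\le p$, the failure probability in (7) is at most $2/n$. The loss is at most $2$, so failures contribute at most $4/n$ to the risk. This is within the claimed bound.

#### 3.2.3 The case $q=0$, $m=\infty$

Let $\hat\theta$ maximize $u^TSu$ over the unit vectors in $\mathbb B_0(s)$, where $S$ is the sample covariance matrix of the original data. By translation invariance we may take $\mu=0$. No clipping occurs, so $S=\tilde S-\bar X\bar X^T$ with $N=n$.

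Choose signs so that $\langle\hat\theta,\theta\rangle\ge0$, and put $u=\hat\theta-\theta$. Then $\|u\|_1\le\sqrt{2s}\|u\|_2$, and optimality of $\hat\theta$ gives
$$
\tfrac{1-\rho}2\|u\|_2^2\le\theta^T\Sigma\theta-\hat\theta^T\Sigma\hat\theta\le2u^T(S-\Sigma)\theta+u^T(\tilde S-\Sigma)u .
$$
By Lemma 4 with a small $\eta$, the last term is at most $\frac{1-\rho}4\|u\|_2^2$.

The variable $X(j)\langle X,\theta\rangle$ has variance at most $K^2$ and magnitude at most $K^2\sqrt s$. Apply Bernstein's inequality to it and Hoeffding's inequality to $\bar X$. Except with probability $C/p$,
$$
\|(S-\Sigma)\theta\|_\infty\le CK\sqrt{\frac{\log p}n}+CK^2\sqrt s\,\frac{\log p}n\le CK\sqrt{\frac{\log p}n}.
$$
Hence $\|u\|_2^2\le CK^2s\log p/n$. Since $\epsilon^2(\hat\theta,\theta)\le2\|u\|_2^2$ and failures contribute at most $C/n$, the proof is complete. ∎

### 3.3 Proof of Corollary 3

For the upper bound, use $\|W\|_{L_m}\le C\sqrt m\,\|W\|_{\psi_2}$ with $m=\log s$. Theorem 2 applies with $\ell=\log s$ and with $w$ equal to
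$$
(CK^2s\log s)^{1+2/(\log s-2)}\le C_K\,s\log s .
$$

For the lower bound, use the constructions of Section 3.1 with $m=\infty$ and with $\frac12\sqrt{\log s}$ in place of $K$. In both, $h\ge s^{1/4}$ for large $s_0$, so each variable is nonzero with probability at most $\pi\le s^{-1/4}$. Therefore
$$
\|X(j)\|_{\psi_2}\le\frac{\|X(j)\|_{L_\infty}}{\sqrt{\log(1+1/\pi)}}\le\sqrt{\lambda_1}.
$$
These distributions belong to the $\psi_2$ class, and for them $w=\frac14s\log s$ and $\ell=\log s$. ∎

## 4 Conclusion and Further Extensions

Under coordinatewise tail conditions, sparse PCA has two scales. The rate is governed by $w\log p$, while the sample size needed to locate the eigenvector at all is larger by the factor $\min\{m,\log s\}$.

Several questions remain. We have not located the transition within its constant-factor window, or found the sharp dependence on a vanishing eigengap. Lemma 2 as used here requires $\log(p/s)\gtrsim\log s$, so the nearly dense case needs another construction. Finally, Stage 1 is a nonconvex problem, and we make no claim that the critical sample size is attainable in polynomial time for $m>4$.

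## A Appendix

### A.1 Additional Technical Tools

**(T1) Varshamov–Gilbert bound** [19, Lemma 4.10]. For integers $1\le d\le N/4$, there is a set of vectors of weight $d$ in $\{0,1\}^N$, at pairwise Hamming distance greater than $d/2$, whose log-cardinality is at least $0.233\,d\log(N/d)$.

**(T2) Transportation inequality** [20, Chapters 2 and 4]. For probability measures $Q\ll P$ and an absolute constant $C$,
$$
(\mathbb E_QW-\mathbb E_PW)^2\le C\|W\|_{\psi_2(P)}^2\,D(Q\|P).
$$

**(T3) Talagrand's inequality** [20, Chapter 12]. Let $\Delta=\sup_f|N^{-1}\sum_{i\le N}f(Y_i)-\mathbb Ef(Y_1)|$, where the $Y_i$ are i.i.d. and $f$ ranges over a separable class with $|f|\le L$ and $\operatorname{Var}f(Y_1)\le v$. With probability at least $1-e^{-x}$,
$$
\Delta\le2\mathbb E\Delta+C\sqrt{vx/N}+CLx/N,
$$
where $C$ is absolute.

**(T4) Median of means.** Split $N\ge g=\lceil24\log p\rceil$ i.i.d. variables of variance at most $v$ into $g$ groups of size $\lfloor N/g\rfloor$. The median of the group means is within $2\sqrt{v/\lfloor N/g\rfloor}$ of the true mean, except with probability $e^{-g/8}\le p^{-3}$. This follows from Chebyshev's inequality within groups and Hoeffding's inequality across groups.

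### A.2 Proofs for Theorem 1

**Proof of Lemma 2.** Let
$$
r=\Big\lceil\frac{M+a(k+1)+1}{k-a+1}\Big\rceil .
$$
Define a random map $Q:\mathbb F_2^M\to\mathbb F_2^r$ by
$$
Q(x)=\sum_ic_ix_i+\sum_{i<j}c_{ij}x_ix_j,
$$
with independent uniform coefficients in $\mathbb F_2^r$. It is uniform among maps of degree at most two that vanish at $0$, so its law is invariant under invertible linear changes of variables. Let $A=Q^{-1}(0)$.

Fix a subspace $V$ of dimension $k$ and a point $x\notin V$. By invariance, we may take $V=\operatorname{span}(e_1,\dots,e_k)$ and $x=e_{k+1}$. We have $V\subset A$ exactly when the coefficients of all monomials in the first $k$ variables vanish. This has probability $2^{-rk(k+1)/2}$.

Condition on this event. Then
$$
v\mapsto Q(x+v)=c_{k+1}+\sum_{i\le k}c_{i,k+1}v_i
$$
is a uniform affine map on $V$, and its zero set is empty or an affine subspace. If that set has more than $2^{k-a}$ points, it contains an affine subspace of codimension $a$ in $V$. There are at most $2^{a(k+1)}$ such subspaces, and the map vanishes on a given one with probability $2^{-r(k-a+1)}$.

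By a union bound over $x$, the conditional probability that some coset violates the conclusion is at most
$$
2^{M+a(k+1)-r(k-a+1)}\le\tfrac12 .
$$

There are at least $2^{k(M-k)}$ subspaces of dimension $k$. The expected number with both required properties is therefore at least
$$
2^{k(M-k)-rk(k+1)/2-1}.
$$
The hypotheses give $a(k+1)+1\le M/20$ and $k-a+1\ge0.9(k+1)$. Hence
$$
r(k+1)\le\frac{1.05M}{0.9}+k+1\le\frac{5M}4 .
$$
Since $k\le M/40$, the exponent is at least $0.35kM-1\ge kM/4$. Some realization of $Q$ attains at least the expectation. ∎

### A.3 Proofs for Theorem 2

**Proof of Lemma 3.** All constants in this proof are absolute. We write $H$ for Shannon entropy and $I$ for mutual information.

For each sign vector $\varepsilon$, choose a maximizer $u(\varepsilon)$ and put $f_i=\langle y_i,u(\varepsilon)\rangle$. The $\ell_1$ ball is the convex hull of $\{\pm e_j\}$, so there is a random vector $J\in\{\pm e_1,\dots,\pm e_p\}$ with $\mathbb E[J\mid\varepsilon]=u(\varepsilon)$. Put $W_i=\langle y_i,J\rangle$. Then
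$$
|W_i|\le1,\qquad\mathbb E[W_i\mid\varepsilon]=f_i,\qquad H(J)\le\log(2p).
$$

*Step 1: successive approximations.* Let $\delta_r=2^{-r}$ for $r\ge0$, and order the pairs $(r,i)$ lexicographically. We define integer-valued functions $Z_{ri}$ of $\varepsilon$ recursively. Let $\mathcal F_{ri}$ be generated by those that precede $(r,i)$, and put
$$
\bar f_{ri}=\mathbb E[f_i\mid\mathcal F_{ri}]=\mathbb E[W_i\mid\mathcal F_{ri}].
$$
Let $Z_{ri}$ be $(f_i-\bar f_{ri})/\delta_r$ rounded toward zero. Then $g_{ri}=\bar f_{ri}+\delta_rZ_{ri}$ satisfies $|g_{ri}-f_i|<\delta_r$.

Let $H_r$ be the joint entropy of all $Z_{r'i}$ with $r'\le r$. We claim that
$$
\sum_{r\ge0}\delta_r^2H_r\le C\Big\{\ell\log\frac e\eta\,\log(2p)+\Big(\frac\eta e\Big)^\ell\max_j\sum_i|y_i(j)|^\ell\Big\}. \tag{8}
$$

*Step 2: proof of (8).* Fix $(r,i)$ and work conditionally on an atom of $\mathcal F_{ri}$. Write $Z=Z_{ri}$ and $b=(\mathbb E|W_i|^\ell)^{1/\ell}\le1$, with the expectation taken on that atom. If $b=0$, then $Z=0$ and (10) below is trivial. Suppose $b>0$.

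Since $\ell\ge2$, we have $\mathbb EW_i^2\le b^2$. With $L=\log(1+b^{-2})$, convexity gives $e^{LW_i^2}\le1+W_i^2/b^2$. Therefore
$$
\|W_i\|_{\psi_2}^2\le\frac1L\le\frac2{\log(e/b)} .
$$
Because we rounded toward zero, every value $z$ of $Z$ satisfies
$$
\big|\mathbb E[W_i\mid Z=z]-\mathbb EW_i\big|=\big|\mathbb E[f_i-\bar f_{ri}\mid Z=z]\big|\ge\delta_r|z| .
$$
Apply (T2) to the law of $J$ and its conditional law given $Z=z$, and average over $z$. This gives
$$
\delta_r^2\log(e/b)\,\mathbb EZ^2\le C\,I(J;Z). \tag{9}
$$

For any $t\ge1$, Gibbs' inequality gives
$$
H(Z)\le t\,\mathbb EZ^2+\log\sum_{z\in\mathbb Z}e^{-tz^2}\le t\,\mathbb EZ^2+4e^{-t}.
$$
Take $t=\ell\log\frac{e}{\eta b}\le\ell\log\frac e\eta\log\frac eb$. By (9),
$$
\delta_r^2H(Z)\le C\ell\log\frac e\eta\;I(J;Z)+4\delta_r^2\Big(\frac\eta e\Big)^\ell b^\ell. \tag{10}
$$

Now average (10) over the atoms and sum over $(r,i)$. By the chain rule, the mutual informations sum to at most $H(J)\le\log(2p)$. The average of $b^\ell$ is the unconditional moment $\mathbb E|W_i|^\ell$, and
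$$
\sum_i\mathbb E|W_i|^\ell\le\max_j\sum_i|y_i(j)|^\ell .
$$
Finally, $\sum_r\delta_r^2=4/3$ and
$$
\sum_r\delta_r^2H_r=\frac43\sum_{r,i}\delta_r^2H(Z_{ri}\mid\mathcal F_{ri}).
$$
These facts prove (8).

*Step 3: stopping at a fixed relative error.* Let $r(i)$ be the first $r$ with $|g_{ri}|\ge12\delta_r/\eta$. It is infinite exactly when $f_i=0$, and it is at least $1$ because $|g_{0i}|<2$. If $r=r(i)$ is finite, then
$$
|f_i^2-g_{ri}^2|\le\frac\eta4g_{ri}^2,\qquad|g_{ri}|\le|g_{r-1,i}|+3\delta_r\le\frac{27\delta_r}\eta .
$$

Let $G_r\in\mathbb R^N$ have entries $G_{ri}=g_{ri}^2\mathbf 1\{r(i)=r\}$, and put $t_r=\eta^3/(729\delta_r^2)$. The second inequality gives $\eta G_{ri}\ge t_rG_{ri}^2$. Combining this with the first,
$$
\sum_i(\varepsilon_i-\eta)f_i^2\le\sum_{r,i}\Big(\varepsilon_i-\frac\eta2\Big)G_{ri}
\le\sum_r\Big\{\langle\varepsilon,G_r\rangle-\frac{t_r}2\|G_r\|_2^2\Big\}. \tag{11}
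$$
Only finitely many terms are nonzero.

For each value $G$ of $G_r$, Jensen's inequality gives
$$
\mathbb E\big[t_r\langle\varepsilon,G\rangle\mid G_r=G\big]
\le\log\frac{\mathbb Ee^{t_r\langle\varepsilon,G\rangle}}{\mathbb P(G_r=G)}
\le\frac{t_r^2}2\|G\|_2^2+\log\frac1{\mathbb P(G_r=G)} .
$$
The $r$th term on the right of (11) thus has expectation at most $H(G_r)/t_r$. The vector $G_r$ is determined by the $Z_{r'i}$ with $r'\le r$, so $H(G_r)\le H_r$. Summing over $r$ and applying (8) completes the proof. ∎

**Proof of Lemma 4.** Here $C$ denotes an absolute constant. Write $B'=B/\eta$, and let $Y$ be $X$ clipped at $B'$. If $m=\infty$, then $Y=X$. Otherwise, by (5),
$$
\mathbb E\big(X(j)-Y(j)\big)^2\le K^mB'^{\,2-m}=\frac{\eta^{m-2}}s\le\frac{\eta^2}s .
$$
For $u\in\mathcal C$, it follows that $\|\langle X-Y,u\rangle\|_{L_2}\le\eta$. Hence
$$
\big|\mathbb E\langle Y,u\rangle^2-u^T\Sigma u\big|\le3\eta,\qquad\mathbb E\langle Y,u\rangle^2\le2. \tag{12}
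$$

We also have
$$
sB'^{\,2}\,\mathbb E|Y(j)/B'|^\ell\le e^\ell. \tag{13}
$$
Indeed, if $\ell=m$, the left side is at most $sK^mB'^{\,2-m}\le1$. If $\ell=\log s$, it is at most $s\,\mathbb EY(j)^2\le s=e^\ell$.

Let $\Delta=\sup_{u\in\mathcal C}|u^T(\tilde S-\mathbb E\tilde S)u|$. For nonnegative numbers $x_i$,
$$
\Big|\sum_i\varepsilon_ix_i\Big|=\eta\sum_ix_i+\max_\pm\sum_i(\pm\varepsilon_i-\eta)x_i .
$$
Symmetrize, use this identity with $x_i=\langle Y_i,u\rangle^2$, and apply Lemma 3 conditionally on the data with $y_i=Y_i/B'$. The suprema for the two signs are nonnegative, so their maximum is at most their sum. We obtain
$$
\mathbb E\Delta\le2\eta(2+\mathbb E\Delta)+\frac{CsB'^{\,2}}{\eta^3N}
\Big\{\ell\log\frac e\eta\log(2p)+\Big(\frac\eta e\Big)^\ell\,\mathbb E\max_j\sum_i\Big|\frac{Y_i(j)}{B'}\Big|^\ell\Big\}.
$$

Since $e^x\le1+2x$ on $[0,1]$, an exponential moment bound shows that the expected maximum is at most
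$$
\log p+2N\max_j\mathbb E|Y(j)/B'|^\ell .
$$
Now use (13), together with $\ell\ge4$, $2\eta\le1/2$ and $sB'^{\,2}=w/\eta^2$. This gives
$$
\mathbb E\Delta\le C\eta+C\,\frac{\log(e/\eta)}{\eta^5}\cdot\frac{w\ell\log p}N .
$$
For a sufficiently large $C_\eta$, the right side is at most $C\eta$.

Finally, the functions $\langle Y,u\rangle^2$ with $u\in\mathcal C$ are bounded by $w/\eta^2$, and by (12) their variances are at most $2w/\eta^2$. Applying (T3) with $x=\log p$ gives $\Delta\le C\eta$ with probability at least $1-1/p$. Adding the bias in (12) proves the lemma. ∎
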